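\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{setting}{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}_{G,f}}
\newcommand{\mI}{I_{G,f}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Esp}{\mathtt{E}}

\title{Short Proofs for a Class of Subadditive Information Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin, Zinati, Gohari, Yassaee and Mojahedian proved that, on finite alphabets, a divergence $G(D_f)$ is subadditive exactly when the associated information measure is. Here $G$ is continuous, non-decreasing and zero only at $0$, and the convex function $f$ is strictly convex at $1$. We prove this theorem without Danskin's theorem, differentiation or compactness. We then obtain their three sufficient conditions on $x^2f''(x)$, for $G(x)=x$, $\log(1+x)$ and $-\log(1-x)$, from one argument that applies Jensen's inequality twice and needs no reduction to binary alphabets. Finally, we show that only the powers $x^s$ satisfy the hypotheses of their generalized sphere-packing bound for strictly positive channels. This answers a question they left open and reduces that bound to the classical one, whose proof we include.
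\end{abstract}

\section{Introduction}
The $f$-divergences of Ali and Silvey~\cite{AS} and Csisz\'ar~\cite{Cs67} all obey the data processing inequality, but few of them have an exact product formula. For single-letter converse bounds, an inequality is enough. With this motivation, Abin, Zinati, Gohari, Yassaee and Mojahedian~\cite{AZGYM} studied the divergences $\mD=G(D_f)$, with $G$ non-decreasing, and an associated information measure $\mI$ modeled on that of Csisz\'ar~\cite{Cs72}.

Their main theorem is the equivalence of two notions of subadditivity. We give a simpler proof of it under the same hypotheses. We do the same for the three criteria that supply its examples and for the sphere-packing application. No result of~\cite{AZGYM} is used, and all alphabets are finite.

\subsection*{Subadditivity}
Suppose that $G$ is continuous and vanishes only at $0$, and that $f$ is strictly convex at $1$. Then $\mD$ is subadditive on product distributions if and only if $\mI$ is subadditive on conditionally independent observations~\cite[Theorem~1]{AZGYM}. The substance is the passage from information to divergence. In~\cite{AZGYM}, one input symbol is made rare, and three minimum values are differentiated in its probability by Danskin's theorem.

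We keep the rare symbol but compute none of these derivatives. Substituting the obvious reference distributions in two of the three minimizations leaves a single inequality, \eqref{eq:key} below. One of its terms identifies a limit, and the other gives the conclusion.

\subsection*{Sufficient conditions without binary reductions}
Theorems~2--4 of~\cite{AZGYM} give conditions on $x^2f''(x)$ that imply subadditivity for $G(x)=x$, $\log(1+x)$ and $-\log(1-x)$. Their proofs use an extreme-point reduction to binary alphabets, a characterization of the transforms that permit it, and three computations with a function of four probabilities. Theorem~\ref{thm:product} replaces all of these by the concavity of one function of a likelihood ratio.

\subsection*{Applications}
Theorem~9 of~\cite{AZGYM} is a sphere-packing bound for strictly positive channels. It concerns generators $x^s\psi_s(\log x)$ that satisfy the third criterion, where $\psi_s(0)=1$ and $\psi_s$ lies between two positive constants. Whether any example has $\psi_s\not\equiv1$ is left open there. We show that none does, so the Shannon--Gallager--Berlekamp argument~\cite{SGB} does not have to be extended.

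\subsection*{Related work}
The proofs in~\cite{AZGYM} are the only complete ones we know for this group of results. The sequel by Abin and Gohari~\cite{AG} quotes the equivalence and the binary reduction. It obtains our inequality~\eqref{eq:product} for $\kappa>0$ by rescaling the earlier criterion~\cite[Lemma~6]{AG}. Exact product formulas are classified in~\cite{CCY}.

Several ingredients below are borrowed. The easy direction of Theorem~\ref{thm:equiv} and the rare input symbol come from~\cite{AZGYM}; the latter device is familiar from capacity per unit cost~\cite{Verdu}. The first Jensen step in Theorem~\ref{thm:product} appears, for two-point variables, in~\cite[Appendices~C--E]{AZGYM}. The closest precedent on general alphabets is a lemma of Wang and Gohari~\cite[Lemma~8]{WG}. Its proof contains the concavity that we use when $G(x)=x$, although they quote the product inequality itself from~\cite{AZGYM}. Jensen inequalities in several independent variables also occur in the theory of Popoviciu's box-convex functions~\cite{KR}.

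The appendix follows Haroutunian's change of measure~\cite{Har}, with the Chebyshev estimate of Wolfowitz's strong converse~\cite{Wol}. We claim no novelty for that argument, and sharper error terms are known~\cite{Nak}.

\subsection*{Organization}
Section~\ref{sec:def} contains the definitions. Section~\ref{sec:sub} proves the equivalence and then the sufficient conditions; the two proofs are independent. Section~\ref{sec:app} and the appendix treat the error exponent and are not needed for Section~\ref{sec:sub}.

\subsection*{Notation}
Logarithms are natural. We write $q_Yq_Z$ for a product distribution, and $q\ll r$ when $q$ vanishes wherever $r$ does. The chain $Y\to X\to Z$ means that $p_{YZ|X}=p_{Y|X}p_{Z|X}$. Every expectation is a finite sum.

\section{$(G,f)$-divergence and information measure}\label{sec:def}
\begin{definition}
Let $f:[0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$. For $q\ll r$, put
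\[
D_f(q\|r)=\sum_{y:\,r(y)>0}r(y)\,f\!\left(\frac{q(y)}{r(y)}\right).
\]
The pair $(G,f)$ is \emph{admissible} if $G$ is a non-decreasing real function on an interval containing the values of $D_f$, and $G(0)=0$. In that case we set
\[
\mD(q\|r)=G\bigl(D_f(q\|r)\bigr),\qquad
\mI(X;Y)=\inf_{\mu}\sum_x p_X(x)\,\mD(p_{Y|X=x}\|\mu).
\]
The sum is over the support of $p_X$. The infimum is over \emph{reference distributions} $\mu$, that is, those with $p_{Y|X=x}\ll\mu$ for all such $x$.
\end{definition}

For continuous $G$, one may extend $\mD(p_{Y|X=x}\|\mu)$ to every $\mu$ by taking limits and write a minimum, as in~\cite{AZGYM}. The value of $\mI$ is the same.

We need one classical inequality; see~\cite{SV} for bounds of this kind. If $r\ll\mu$ and $\delta=\frac12\sum_y|r(y)-\mu(y)|$, then
\begin{equation}\label{eq:tv}
D_f(r\|\mu)=\E_\mu f\bigl(\max\{r/\mu,1\}\bigr)+\E_\mu f\bigl(\min\{r/\mu,1\}\bigr)\ \ge\ f(1+\delta)+f(1-\delta).
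\end{equation}
The equality uses $f(1)=0$, and the inequality is Jensen's. By convexity, the right side is non-negative and non-decreasing in $\delta$. It is positive for $\delta>0$ if $f$ is strictly convex at $1$.

\section{Subadditivity of $\mD$ and $\mI$}\label{sec:sub}
\begin{definition}
An admissible pair is \emph{divergence-subadditive} if
\begin{equation}\label{eq:div}
\mD(q_Yq_Z\|r_Yr_Z)\le\mD(q_Y\|r_Y)+\mD(q_Z\|r_Z)
\end{equation}
for all $q_Y\ll r_Y$ and $q_Z\ll r_Z$. It is \emph{information-subadditive} if
\begin{equation}\label{eq:inf}
\mI(X;YZ)\le\mI(X;Y)+\mI(X;Z)
\end{equation}
for all Markov chains $Y\to X\to Z$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{AZGYM}}]\label{thm:equiv}
Every divergence-subadditive pair $(G,f)$ is information-subadditive. The converse holds if $G$ is continuous, $G(x)>0$ for $x>0$, and $f$ is strictly convex at $1$.
\end{theorem}

\begin{proof}
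Assume \eqref{eq:div}. For any reference distributions $\mu_Y$ and $\mu_Z$, the reference $\mu_Y\mu_Z$ gives
\[
\mI(X;YZ)\le\sum_xp_X(x)\bigl[\mD(p_{Y|X=x}\|\mu_Y)+\mD(p_{Z|X=x}\|\mu_Z)\bigr].
\]
Taking infima proves \eqref{eq:inf}.

Conversely, assume \eqref{eq:inf}. Put $q=q_Yq_Z$ and $r=r_Yr_Z$, and let $C$ be the right side of \eqref{eq:div}. For $k\ge1$, draw $(Y,Z)$ from $q$ with probability $1/(k+1)$ and from $r$ otherwise, and let $X$ record the choice. Then $Y\to X\to Z$, and the references $r_Y$ and $r_Z$ show that the right side of \eqref{eq:inf} is at most $C/(k+1)$. So $(k+1)\mI(X;YZ)\le C$, and some reference $\mu_k$ satisfies
\begin{equation}\label{eq:key}
\mD(q\|\mu_k)+k\,\mD(r\|\mu_k)\le C+\frac1k .
\end{equation}
Both terms are non-negative, so $\mD(r\|\mu_k)\to0$. As $G$ is non-decreasing and positive away from $0$, we get $D_f(r\|\mu_k)\to0$. Hence $\mu_k\to r$ by \eqref{eq:tv}.

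Each summand of $D_f(q\|\mu)$ is continuous at $\mu=r$. Indeed, at a symbol where $q=0$ it is linear in $\mu$; at any other symbol $r>0$, and the convex function $f$ is continuous on $(0,\infty)$. Since $G$ is continuous, \eqref{eq:key} gives
\[
\mD(q\|r)=\lim_{k\to\infty}\mD(q\|\mu_k)\le C.\qedhere
\]
\end{proof}

\begin{remark}
The proof needs neither existence nor uniqueness of minimizers, and it uses continuity of the divergence only at $\mu=r$. Divergences that blow up on the boundary of the simplex, such as the Kullback--Leibler divergence, therefore require no separate treatment.
\end{remark}

\subsection{Subadditive functions}
In this subsection, $f$ is convex and continuous on $[0,\infty)$, twice differentiable on $(0,\infty)$, and $f(1)=0$. We put
\[
g(x)=x^2f''(x),\qquad x>0.
\]
This function arises because likelihood ratios multiply under products, and $u^2\partial_u^2\,[f(uv)]=g(uv)$.

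\begin{theorem}\label{thm:product}
Let $\kappa\in\mathbb{R}$. Suppose that, for every $u>0$, the function
\[
H_u(v)=g(uv)-\kappa\,g(u)f(v)
\]
is concave on $(0,\infty)$. Let $q_Y\ll r_Y$ and $q_Z\ll r_Z$, and put $A=D_f(q_Y\|r_Y)$ and $B=D_f(q_Z\|r_Z)$. Then
\begin{equation}\label{eq:product}
D_f(q_Yq_Z\|r_Yr_Z)\le A+B+\kappa AB.
\end{equation}
\end{theorem}

\begin{proof}
Under $r_Yr_Z$, the ratios $U=q_Y/r_Y$ and $V=q_Z/r_Z$ are independent with mean $1$. The three divergences are $\E f(UV)$, $A=\E f(U)$ and $B=\E f(V)$. We may assume $U,V>0$: otherwise, replace them by $(1-t)U+t$ and $(1-t)V+t$, and let $t\downarrow0$. Define
\[
h(u)=\E f(uV)-(1+\kappa B)f(u).
\]
Jensen's inequality in $V$ gives
\[
u^2h''(u)=\E g(uV)-(1+\kappa B)g(u)=\E H_u(V)-H_u(1)\le0 .
\]
Thus $h$ is concave, and Jensen's inequality in $U$ gives
\[
\E f(UV)-(1+\kappa B)A=\E h(U)\le h(1)=B.\qedhere
\]
\end{proof}

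\begin{corollary}[{\cite[Theorems~2--4]{AZGYM}}]\label{cor:three}
The pair $(G,f)$ is divergence-subadditive, and hence information-subadditive, in each of the following cases. In the last two, $g$ is assumed twice differentiable.
\begin{enumerate}
\item $G(x)=x$, and $g$ is concave.
\item $G(x)=\log(1+x)$, and $x^2g''(x)\le g(\alpha)g(x/\alpha)$ for all $x,\alpha>0$.
\item $G(x)=-\log(1-x)$, $f\le1$, and $x^2g''(x)\le-g(\alpha)g(x/\alpha)$ for all $x,\alpha>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\kappa=0,1,-1$, respectively. Concavity of $H_u$ is immediate in the first case. In the others it follows from
\begin{equation}\label{eq:H}
v^2H_u''(v)=(uv)^2g''(uv)-\kappa\,g(u)g(v)\le0 .
\end{equation}
In each case $G(A+B+\kappa AB)=G(A)+G(B)$, so applying $G$ to \eqref{eq:product} gives \eqref{eq:div}. In the third case all terms are finite: $1-f$ is non-negative, concave and not identically zero, so it is positive on $(0,\infty)$, and thus $D_f<1$.
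\end{proof}

\begin{remark}
The three conditions on $g\ge0$ are those of the classes $\mathcal{T}$, $\mathcal{T}^+$ and $\mathcal{T}^-$ in~\cite{AZGYM}, where the last two results are stated for the generators $1+f$ and $1-f$. The first two cases also extend to $f(0)=+\infty$, as for $f(x)=-\log x$. The proof is unchanged when $U,V>0$, and otherwise the right side of \eqref{eq:div} is infinite.
\end{remark}

\section{Applications}\label{sec:app}
\subsection{Generators for the sphere-packing bound}
The following are the assumptions of~\cite[Theorem~9]{AZGYM} on the generators.

\begin{setting}\label{set:gen}
Fix $0<a<b$. For each $s\in(0,1)$, let $f_s(x)=x^s\psi_s(\log x)$, where $a\le\psi_s\le b$ and $\psi_s(0)=1$. Assume that $g(x)=-x^2f_s''(x)$ is non-negative and twice differentiable on $(0,\infty)$, with
\[
x^2g''(x)+g(\alpha)g(x/\alpha)\le0\qquad\text{for all }x,\alpha>0.
\]
\end{setting}

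\begin{proposition}\label{prop:rigid}
In Setting~\ref{set:gen}, $f_s(x)=x^s$ for all $x>0$ and $s\in(0,1)$.
\end{proposition}

\begin{proof}
Fix $s$ and $u>0$, and put $K(v)=g(uv)-g(u)f_s(v)$. The computation \eqref{eq:H}, with $f=1-f_s$ and $\kappa=-1$, shows that $K$ is concave. Moreover,
\[
K(1)=0,\qquad K(v)\ge-b\,g(u)\,v^s .
\]
A concave function with a negative slope somewhere eventually decreases at least linearly. Since $s<1$, the lower bound excludes this, so $K$ is non-decreasing. The same bound gives $K(0^+)\ge0$, so $K$ vanishes on $(0,1]$. Being concave and non-decreasing, it vanishes everywhere.

Thus $g(uv)=g(u)f_s(v)$ for all $u,v>0$, and in particular $g=g(1)f_s$. We have $g(1)\ne0$, because no affine function lies between $ax^s$ and $bx^s$. Hence $f_s(uv)=f_s(u)f_s(v)$. It follows that $\psi_s(t)^n=\psi_s(nt)\in[a,b]$ for all $n\ge1$, which forces $\psi_s(t)=1$.
\end{proof}

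\subsection{Error exponent of memoryless channels}
\begin{setting}\label{set:code}
Let $W$ be a memoryless channel from $\mathcal{X}$ to $\mathcal{Y}$ with positive transition probabilities, and put $L=-\log\min_{x,y}W(y|x)$. Consider a code of blocklength $n$ with $e^{nR}\ge2$ messages and maximal error probability $P_e^{\max}$.
\end{setting}

With $G(x)=-\log(1-x)$ and $\widetilde f_s(x)=x(1-f_s(1/x))$, the exponent $\mathtt{E}_{f-\mathrm{sp}}$ of~\cite{AZGYM} is
\begin{equation}\label{eq:E}
\Esp(R)=\sup_{p_X}\ \sup_{0<s<1}\ \frac{I_{G,\widetilde f_s}(X;Y)-sR}{1-s},\qquad p_{Y|X}=W.
\end{equation}

\begin{theorem}\label{thm:sp}
In Settings~\ref{set:gen} and~\ref{set:code}, define $\sigma>0$ and $\delta_n$ by
\[
\sigma^2=2|\mathcal{Y}|+L^2,\qquad n\delta_n=2\sigma\sqrt n+|\mathcal{X}|\log(n+1)+\log4 .
\]
Then
\begin{equation}\label{eq:sp}
P_e^{\max}>\exp\bigl\{-n\bigl(\Esp(R)+(1+L/R)\,\delta_n\bigr)\bigr\}.
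\end{equation}
In particular, the error exponent at any rate $R>0$ is at most $\Esp(R)$.
\end{theorem}

The proof is in Appendix~\ref{app:sp}. For each fixed $R>0$, the correction to $\Esp(R)$ in \eqref{eq:sp} is $\mathcal{O}(1/\sqrt n)$. Since $\Esp$ is non-increasing, this gives the bound of~\cite[Theorem~9]{AZGYM}, whose exponent is $\Esp(R-\mathcal{O}(1/n))+\mathcal{O}(1/\sqrt n)$.

\appendix
\section{Proof of Theorem~\ref{thm:sp}}\label{app:sp}
We use the Lagrange multiplier theorem in the following form~\cite[Section~8.3]{Lue}. Let $\varphi$ and $\chi$ be continuous convex functions on a compact convex subset of $\mathbb{R}^d$, with $\chi<0$ somewhere. Then $\min_{\chi\le0}\varphi=\min(\varphi+\rho\chi)$ for some $\rho\ge0$.

For a channel $T$ with rows $T_x$ and an input distribution $p$, let $I(p,T)$ be Shannon's mutual information, and let $\KL(T\|W|p)=\sum_xp(x)\KL(T_x\|W_x)$.

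\begin{proof}
By Proposition~\ref{prop:rigid}, $\widetilde f_s(x)=x-x^{1-s}$. Hence
\[
I_{G,\widetilde f_s}(X;Y)=\inf_{\mu>0}\sum_xp_X(x)\log\frac1{Z_x},\qquad Z_x=\sum_yW(y|x)^{1-s}\mu(y)^s .
\]
Since $e^{-(1-s)L}\le Z_x\le1$, we have $0\le\Esp\le L$ on $[0,\infty)$, where the lower bound follows on letting $s\downarrow0$ in \eqref{eq:E}. As a supremum of affine functions, $\Esp$ is convex.

Every output word is an error for some message, so $P_e^{\max}\ge e^{-nL}$. This proves \eqref{eq:sp} when $\delta_n\ge R$. Assume from now on that $R'=R-\delta_n>0$. Convexity gives
\begin{equation}\label{eq:shift}
\Esp(R')\le\Bigl(1-\frac{\delta_n}{R}\Bigr)\Esp(R)+\frac{\delta_n}{R}\,\Esp(0)\le\Esp(R)+\frac{L\delta_n}{R}.
\end{equation}
Choose a type $p$ shared by the codewords of $N\ge e^{nR}(n+1)^{-|\mathcal{X}|}$ messages.

\medskip\noindent\emph{A test channel.}
Let $T$ minimize $\KL(T\|W|p)$ subject to $I(p,T)\le R'$. We claim that $\KL(T\|W|p)\le\Esp(R')$. A channel with equal rows satisfies the constraint strictly, so there is $\rho\ge0$ such that
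\[
\KL(T\|W|p)\le\KL(T'\|W|p)+\rho\bigl(I(p,T')-R'\bigr)\qquad\text{for every channel }T'.
\]
If $\rho=0$, take $T'=W$. Otherwise, put $s=\rho/(1+\rho)$ and, for $\mu>0$, take $T'(y|x)=W(y|x)^{1-s}\mu(y)^s/Z_x$. Then
\[
(1-s)\KL(T'_x\|W_x)+s\KL(T'_x\|\mu)=\log\frac1{Z_x},\qquad I(p,T')\le\sum_xp(x)\KL(T'_x\|\mu).
\]
Therefore $(1-s)\KL(T\|W|p)\le\sum_xp(x)\log(1/Z_x)-sR'$. Taking the infimum over $\mu$ proves the claim.

\medskip\noindent\emph{Change of measure.}
Let $q$ be the output distribution of $T$ under $p$. Decoding sets are disjoint, so one of the $N$ messages has a decoding set $\mathcal{S}$ with $q^n(\mathcal{S})\le1/N$. Let $x^n$ be its codeword, and draw $Y^n$ from $T^n(\cdot|x^n)$. The variables
\[
\Lambda_1=\log\frac{T^n(Y^n|x^n)}{W^n(Y^n|x^n)},\qquad \Lambda_2=\log\frac{T^n(Y^n|x^n)}{q^n(Y^n)}
\]
are sums of $n$ independent terms. Their means are $n\KL(T\|W|p)\le n\Esp(R')$ and $nI(p,T)\le nR'$.

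Each has variance at most $n\sigma^2$. To see this, let $(X,Y)$ have distribution $p(x)T(y|x)$. Since $t\log^2t\le1$ on $(0,1]$, both $\E\log^2T(Y|X)$ and $\E\log^2q(Y)$ are at most $|\mathcal{Y}|$, while $\log^2W(Y|X)\le L^2$. Now sum the second moments of the $n$ terms, using $\log^2(t/t')\le\log^2t+\log^2t'$ for $t,t'\in(0,1]$.

By Chebyshev's inequality, the event
\[
\bigl\{\Lambda_1\le n\Esp(R')+2\sigma\sqrt n,\quad \Lambda_2\le nR'+2\sigma\sqrt n\bigr\}
\]
has probability at least $1/2$. Use its first inequality outside $\mathcal{S}$ and its second inside $\mathcal{S}$. By the choice of $\delta_n$, this gives
\[
\frac12\le e^{n\Esp(R')+2\sigma\sqrt n}\,P_e^{\max}+\frac{e^{nR'+2\sigma\sqrt n}}{N}
\le e^{n\Esp(R')+2\sigma\sqrt n}\,P_e^{\max}+\frac14 .
\]
Hence $P_e^{\max}>e^{-n(\Esp(R')+\delta_n)}$, and \eqref{eq:shift} yields \eqref{eq:sp}.
\end{proof}

\end{document}
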